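\documentclass[preprint,12pt,tightenlines]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Universal Finite-State Computation by Perturbation-Induced Switching in Pulse-Coupled Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identical spiking neurons with delayed all-to-all excitation can switch among unstable attractors in response to small perturbations. How much can such switching compute if no external circuit observes the state? We answer this question for leaky integrate-and-fire networks of any odd size $N\geq5$, in an explicit open parameter region with weak coupling, strong leak and long delay. We prove that $N!/2^{(N-1)/2}$ unstable attractors form a closed network with one transition rule, which persists under all sufficiently weak input currents. Weak, constant and distinct currents make the network select the $(N+1)/2$ largest of them. Our main result is that the attractors store $N\log_2N-O(N)$ bits on which every Boolean map can be executed by a sequence of arbitrarily weak single oscillator perturbations that does not depend on the stored data. Circuits that fit into this memory need only polynomially many perturbations, and sufficiently weak bounded noise causes no error, however long the program. The capacity is optimal to leading order among codes based on the order of firing.
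\end{abstract}
\maketitle

\section*{Introduction}

Symmetric networks of oscillators can have saddle states that are joined by heteroclinic connections \cite{HMM}, and switching among saddles has been proposed as a basis of neural computation \cite{R}. For smoothly coupled phase oscillators, networks of exponentially many three-cluster states are known \cite{AOWT}, and constant inputs select cycles in such networks \cite{WA}. Ashwin and Borresen \cite{AB} built a counter from five oscillators, using an external logic circuit that detects the current state and chooses the oscillator to be perturbed. Arbitrary finite-state machines have been embedded in systems whose connections are designed for the given machine \cite{AP}.

In pulse-coupled networks the saddles can be unstable attractors \cite{TWG}. Their existence, also in large networks, and cycles between them have been established rigorously \cite{AT,BES,KT}. Neves and Timme \cite{NT09} combined local stability analysis with simulations of five integrate-and-fire oscillators and found a closed network of 30 attractors with symmetry $S_2\times S_2\times S_1$. They asked how asymmetric currents and driving pulses could turn its transition rule into computation. Later they showed, for switching rules observed in particular networks, that constant currents yield a partial rank order of the inputs, from which logic operations can be built \cite{NT12}.

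Here we prove that one homogeneous network is a programmable computer with asymptotically the largest memory that firing orders can hold. For every odd $N\geq5$ and all parameters in the region (\ref{region}) below, it has a closed network of $N!/2^{(N-1)/2}$ unstable attractors. These store $N\log_2N-O(N)$ bits. Any map of those bits is executed by a fixed sequence of weak perturbations, applied at equal intervals and without knowledge of the state. The input thus supplies only the program, and every decision that depends on the data is made by the oscillators. To our knowledge, neither a closed network of more than exponentially many unstable attractors nor such a computation without feedback has been established before for this model.

The article has five sections. The first introduces the model and the second constructs the periodic orbits. In the third we derive the transition rule (Theorem \ref{network}). In the fourth we treat constant currents (Theorem \ref{wta}) and prove universality (Theorem \ref{universal}). The last discusses the scope of the results. Two appendices contain the event-by-event analysis of a switch.

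\section{Pulse-coupled network}\label{model}

Consider $N=2m+1\geq5$ leaky integrate-and-fire oscillators,
\begin{equation}\label{lif}
\frac{dV_i}{dt}=I-V_i+\epsilon\zeta_i(t)+\epsilon\sum_{j\neq i}\sum_k\delta_{\rm D}(t-\tau-t_{jk}),
\end{equation}
where $I>1$, $\epsilon>0$, $\delta_{\rm D}$ is the Dirac distribution, and $t_{jk}$ are the spike times of oscillator $j$. An oscillator fires when $V_i\geq1$ and is reset to zero. Pulses arriving at that instant are absorbed. For $\zeta_i=0$ this is the model of \cite{NT09}, with the membrane time constant as unit of time. A state consists of the $N$ potentials and the $N$ times elapsed since the last spikes.

With the free period $T_0=\ln[I/(I-1)]$ we define
\[
h=T_0-\tau,\qquad g=mh-\tau,\qquad \eta=\frac{\epsilon}{I-1},
\]
and assume throughout that
\begin{equation}\label{region}
h>15+\ln N,\qquad 0.65<g<0.67,\qquad 0<\eta<10^{-6}N^{-2}.
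\end{equation}
Every such triple occurs, with $\tau=mh-g$ and $T_0=(m+1)h-g$. Hence (\ref{region}) is a nonempty open set of parameters $(I,\epsilon,\tau)$. We put
\[
\sigma=10^{-4}\eta,\qquad \delta_0=e^{-60}\eta,
\]
and admit all measurable inputs with $|\zeta_i|\leq\delta_0$.

If oscillator $i$ is reset at time $s$, then until its next spike
\begin{equation}\label{solution}
\frac{I-V_i(t)}{I-1}=e^{s+T_0-t}-\eta D(t),\qquad
D(t)=\sum_{s<r\leq t}e^{r-t}+\int_s^te^{r-t}\zeta_i(r)\,dr,
\end{equation}
where the sum runs over the arrival times of pulses. We call $(s+T_0-t)/\eta$ the \emph{demand} and $\eta^{-1}\ln(1+\eta D(t))$ the \emph{drive}. The oscillator fires as soon as the demand is at most the drive. The demand at that moment is its \emph{speed} $v$, so its interspike interval is $T_0-\eta v$. A spike at the arrival of a pulse is \emph{triggered}. Any other spike is \emph{spontaneous}, and then the speed equals the drive.

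On all trajectories considered, successive spikes of an oscillator are initially more than $T_0-1$ apart. While this is so, $-\delta_0\leq D\leq2N$ up to time $s+T_0+1$, and therefore $|v|\leq2N$. The property thus persists, and each oscillator has at most one pulse in transit. By (\ref{region}), the drive differs from $D$ by less than $10^{-5}$, and the following holds along the whole trajectory.
\begin{itemize}
\item[(F)] Modulo $T_0$, the firing time of an oscillator changes by less than $10^{-5}$ over $5N$ cycles.
\end{itemize}

\section{Periodic orbit dynamics and symmetries}\label{orbits}

A \emph{configuration} is an ordered partition of the oscillators into $m$ unordered pairs and one single element,
\[
\C=(P_0,P_1,\ldots,P_{m-1},c).
\]
There are $N!/2^m$ configurations, each with symmetry $S_2\times\cdots\times S_2\times S_1$. We seek an orbit on which $P_0$ fires spontaneously, each pair triggers the next, and $P_{m-1}$ triggers $c$.

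Give the members of $P_j$ \emph{depth} $j$, and give $c$ depth $m$. We write the $k$th spike time of an oscillator $i$ of depth $j$ as
\begin{equation}\label{local}
kT_0+j\tau+\theta_i(k)
\end{equation}
and call $\theta_i(k)$ its \emph{local time}. The spikes with index $k$ form \emph{wave} $k$. An oscillator with speed $v$ has $\theta_i(k)=\theta_i(k-1)-\eta v$. A pulse reaches the next depth in the same wave and at the same local time at which it was sent.

Let the inputs vanish and suppose that all spikes of wave $k$ have a common local time $\theta(k)$. Between its spikes $k-1$ and $k$, a member of $P_0$ receives the pulses of $P_{j-1}$ at $kT_0-jh+\theta(k-j)$, for $1\leq j\leq m$. It receives the pulse of $c$ at $kT_0-g+\theta(k-m)$. By (\ref{solution}),
\[
e^{\theta(k)}=e^{\theta(k-1)}-\eta\sum_{j=1}^m c_je^{\theta(k-j)},
\]
where $c_1=e^{-h}$, $c_j=2e^{-jh}$ for $1<j<m$, and $c_m=2e^{-mh}+e^{-g}$. For $\alpha_k=\theta(k-1)-\theta(k)$ we obtain the return map
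\begin{equation}\label{return}
\alpha_k=-\ln\Big(1-\eta\sum_{j=1}^m c_j\exp(\alpha_{k-1}+\cdots+\alpha_{k-j+1})\Big).
\end{equation}
Since $0.511<\sum_jc_j<0.523$, the right side maps $[0,\eta]^{m-1}$ into $[0.51\eta,0.53\eta]$, with Lipschitz constant below $m\eta<1$ in the maximum norm. Thus (\ref{return}) has a unique constant solution $\alpha^*$ in $[0,\eta]$, and all solutions in this range converge to it exponentially.

Prescribe the spikes by $\theta(k)=-k\alpha^*$. Given these spike trains, each oscillator that is reset at a prescribed time fires at the next prescribed time. For $P_0$ this is (\ref{return}). For the others it follows from Lemma \ref{follow} in Appendix \ref{drives}, because their demand is $\alpha^*/\eta\in[0.51,0.53]$ when the pulses of the preceding pair arrive. We have therefore constructed a periodic orbit, which we denote by $O(\C)$.

\section{Stability and switching properties}

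For $P_0=\{a,b\}$ define the transition
\begin{equation}\label{rule}
\C=(\{a,b\},P_1,\ldots,P_{m-1},c)\ \longrightarrow\
\C_a=(P_1,\ldots,P_{m-1},\{b,c\},a).
\end{equation}
We say that $a$ \emph{wins} this switch. For $m=2$ it is the transition found in \cite{NT09}; see also \cite{CNTR}.

We call a wave a \emph{resting wave} of $\C$ if the earlier members of $P_0$ and of $P_1$ have the same local time $\theta$, all oscillators outside $P_0$ have local times within $\sigma$ of $\theta$, and the later member of $P_0$ lags by
\[
0\leq d<h-g-1.
\]
The network \emph{is in configuration} $\C$ while its waves are resting waves of $\C$. It \emph{converges} to $O(\C)$ if its spike times approach those of a time shift of $O(\C)$.

\begin{thm}\label{network}
Let $N\geq5$ be odd and assume (\ref{region}).
\begin{enumerate}
\item[(i)] Let the inputs vanish, and take a point of $O(\C)$ at which no pulse is sent or received. Every sufficiently close state converges to $O(\C_a)$ if the next spike of $a$ precedes that of $b$, and to $O(\C_b)$ in the opposite case. If the two spikes coincide, which happens on a null set, it converges to $O(\C)$.
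\item[(ii)] The directed graph defined by (\ref{rule}) on the $N!/2^m$ configurations is strongly connected.
\item[(iii)] For arbitrary inputs with $|\zeta_i|\leq\delta_0$, a trajectory starting on $O(\C)$ passes through a finite or infinite sequence of configurations that obeys (\ref{rule}). Each passage from one configuration to the next takes fewer than $24/\eta$ waves.
\end{enumerate}
\end{thm}

By (i) and (ii), each orbit attracts an open set of states, while almost every small perturbation as in (i) leads to a different orbit of the family. In this sense the orbits form a closed network of unstable attractors, cf.\ \cite{AT}. We first study how a pair splits and then follow the split to its end.

\subsection{Splitting of a pair}

\begin{lem}\label{split}
Let oscillators $p,q$ be reset at times $s_p,s_q$ with $|s_p-s_q|<h-1$. Suppose that no pulse arrives after the earlier and up to the later reset. Let $t_p,t_q$ be their next spike times, let $v_p$ be the speed of $p$, and put
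\[
\rho=e^{s_q-s_p}-1,\qquad \rho'=e^{t_q-t_p}-1,\qquad
J=\int_{s_p}^{t_p}e^{r-t_p}(\zeta_p-\zeta_q)\,dr.
\]
Then
\begin{equation}\label{rho}
\rho'=\Lambda\rho+\chi\eta J,\qquad \Lambda=\chi\lambda e^{\eta v_p},
\end{equation}
with $1\leq\lambda\leq1+2\eta e^{-h}$ and $0\leq\chi\leq(1-\eta\delta_0)^{-1}$. If no pulse arrives in the closed interval between $t_p$ and $t_q$, one can take $\chi\geq(1+\eta\delta_0)^{-1}$.
\end{lem}

\begin{proof}
Each of the two oscillators receives exactly one pulse from the other, and both of these pulses arrive before $\min(t_p,t_q)$. Let
\[
\Psi(t)=e^t+\eta\sum_{r\leq t}e^r+\eta\int_{s_p}^te^r\zeta_q\,dr,
\]
where the sum runs over the pulses of the other $N-2$ oscillators that arrive after the resets. By (\ref{solution}), $\Psi(t_i^-)\leq A_i\leq\Psi(t_i)$ for $i=p,q$, where
\begin{align*}
A_p&=e^{T_0+s_p}-\eta e^{\tau+s_q}-\eta e^{t_p}J,\\
A_q&=e^{T_0+s_q}-\eta e^{\tau+s_p}+\eta\int_{s_p}^{s_q}e^r\zeta_q\,dr.
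\end{align*}
As a function of $e^t$, $\Psi$ has upward jumps and otherwise has slope within $\eta\delta_0$ of one. Hence $e^{t_q}-e^{t_p}=\chi(A_q-A_p)$ with $\chi$ as stated. Moreover,
\[
A_q-A_p=(e^{T_0}+\eta e^\tau+\beta)(e^{s_q}-e^{s_p})+\eta e^{t_p}J,\qquad|\beta|\leq\eta\delta_0.
\]
Division by $e^{t_p}$ gives (\ref{rho}) with $\lambda=1+\eta e^{-h}+\beta e^{-T_0}$.
\end{proof}

In particular, if $v_p\leq1.001$ and both inputs are bounded by $\nu\leq\delta_0$, then
\begin{equation}\label{growth}
|\rho'|\leq(1+2\eta)|\rho|+3\eta\nu.
\end{equation}

\subsection{The switching transition}

The mechanism is as follows. When $P_0$ splits, one pulse suffices to trigger $P_1$, so the whole chain follows the leading oscillator $a$. The other oscillator $b$ falls behind until it joins $c$. Now two pulses instead of one reach $a$ shortly before it fires, and its speed rises from about $e^{-g}<1$ to about $2e^{-g}>1$. A single pulse cannot sustain this speed in $P_1$. Thus $a$ runs away from $P_1$ until it is itself triggered by $\{b,c\}$. Appendix \ref{stages} proves the precise statement.

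\begin{prop}\label{transition}
Let $|\zeta_i|\leq\delta_0$. In the wave after a resting wave of $\C$, the members of $P_0$ fire spontaneously, with no pulse arriving between their spikes. Their speeds are at most $0.72$, and a member that was not behind has speed at least $0.51$. All other oscillators are triggered at the local time of the earlier member.

This continues forever, or up to a first wave with $d\geq h-g-1$. If $a$ is ahead in that wave, a resting wave of $\C_a$ follows fewer than $24/\eta$ waves later. In between, Lemma \ref{split} applies to $P_1$ in every cycle, with speeds at most $1.001$.
\end{prop}

We say that the \emph{term} of $P_1$ begins with the first wave in which $d\geq h-g-1$, and ends when the lag within this pair reaches the same value. At the beginning of its term a pair is exactly synchronized, so $\rho=0$. The term of the initial pair $P_0$ begins at time zero. Throughout a term, (\ref{rho}) and (\ref{growth}) hold with $\Lambda,\chi\geq0$. Once the pair is the first pair of a resting wave, we also have
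\begin{equation}\label{expand}
\chi\geq0.99,\qquad \Lambda\geq1+\eta/2\quad\text{whenever }\rho\geq0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{network}]
Part (iii) follows by iterating Proposition \ref{transition}. Part (ii) is combinatorial and is proved in section \ref{rings}.

For (i), note that on $O(\C)$ the members of $P_0$ cross threshold transversally at a time when no pulse arrives. Every other oscillator has demand in $[0.51,0.53]$ when its triggering pulses arrive. Its drive is below $10^{-3}$ just before them, and a single one of them raises it above $0.999$ (Appendix \ref{drives}). Induction over the events shows that any fixed finite number of spike times depends continuously on the state near the given point. Indeed, the only new effect is that the second pulse of a slightly split pair may be received just after a triggered reset instead of being absorbed. This changes the next drive of the receiver by less than $e^{1-T_0}$, so the receiver is still triggered by the first pulse.

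For a sufficiently close state, a wave beginning $N$ cycles later is therefore a resting wave of $\C$. Up to that wave, Lemma \ref{split} applies to $P_0$ with $J=0$ and $\Lambda>0$, and so preserves the sign of $\rho$. If $a$ fires first, (\ref{expand}) makes its lead grow until the switch to $\C_a$ occurs. The new first pair has $\rho=0$ for all time. By Proposition \ref{transition} all spikes of each later wave have the same local time, and (\ref{return}) gives convergence to $O(\C_a)$. If $a$ and $b$ fire together, the same argument gives convergence to $O(\C)$.

Finally, with all other coordinates fixed, the next spike time of $a$ is strictly decreasing in $V_a$, whereas that of $b$ does not depend on $V_a$. The two thus coincide on a null set, and each strict order occurs on a nonempty open set.
\end{proof}

\subsection{Single oscillator perturbations}

Fix any amplitude $0<\delta\leq\delta_0/2$. A positive or negative \emph{kick} to oscillator $i$ is the input $\zeta_i=\pm\delta$ during one unit of time. A \emph{word} is a finite sequence of kicks, applied at the times $0,\Theta,2\Theta,\ldots$, where
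\begin{equation}\label{clock}
\Theta=10\,T_0\,\eta^{-1}\big(T_0+\ln(1/\delta)\big).
\end{equation}
It ends a time $\Theta$ after its last kick begins. The kicks need not be aligned with the phases of the oscillators.

\begin{lem}\label{kicks}
Apply a word to $O(\C)$. A kick to an oscillator outside the current first pair leaves the configuration unchanged. A kick to a member of that pair causes exactly one switch, completed within time $\Theta$. The kicked oscillator wins if the kick is positive and loses if it is negative.

There is $\nu>0$, depending only on $N$, the parameters and $\delta$, such that the same holds up to the end of the word under arbitrary additional inputs bounded by $\nu$, provided that, by these rules, any $2N$ consecutive kicks include one that causes a switch.
\end{lem}

\begin{proof}
We prove both statements by induction over the kicks, taking $\nu=0$ for the first. When a kick begins, the current first pair satisfies (\ref{expand}) and has not been kicked during its term. If $\nu=0$, then $\rho=0$. Otherwise the term has lasted at most $(2N+1)\Theta$, and (\ref{growth}) gives $|\rho|\leq C_1\nu$, with $C_1$ independent of the word. A kick outside the pair does not contribute to $J$. A bound of the same form then holds up to the next kick, and for small $\nu$ no switch occurs.

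Suppose that the kick hits the pair, and let $p$ be the claimed winner. The kick overlaps at most two interspike intervals of $p$. Its contribution to $J$ is nonnegative in both, and at least $\delta e^{-T_0-1}/2$ in one. For small $\nu$, after these intervals we have
\[
\rho_*:=\eta\delta e^{-T_0-3}\leq\rho<1.
\]
If also $\nu\leq\rho_*/30$, each further cycle gives $\rho'\geq(1+\eta/2)\rho-3\eta\nu\geq e^{\eta/3}\rho$. The term therefore ends with $p$ ahead after at most
\[
3\eta^{-1}\ln(e^h/\rho_*)\leq6\eta^{-1}\big(T_0+\ln(1/\delta)\big)
\]
cycles. Within $24/\eta+N+6$ further cycles, several resting waves of the new configuration are complete. Each cycle lasts less than $T_0+1$, so all this takes less than $\Theta$. The term of the new pair began after the kick had ended, which completes the induction.
\end{proof}

\section{Computation by switching}

\subsection{Two rings of slots}\label{rings}

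Place the oscillators in two rings of \emph{slots}, $W_i$ with $i$ taken modulo $m+1$ and $L_j$ with $j$ taken modulo $m$. After $t$ switches, such an \emph{arrangement} represents the configuration in which $P_j$ consists of the occupants of $W_{t+j}$ and $L_{t+j}$, and $c$ occupies $W_{t+m}$. Rule (\ref{rule}) then reads:
\begin{quote}
At step $t$ the slots $W_t$ and $L_t$ meet. The winner goes to $W_t$ and the loser to $L_t$. Nothing else moves.
\end{quote}
As $m$ and $m+1$ are coprime, each $W_i$ meets each $L_j$ exactly once in any $m(m+1)$ consecutive steps. We call such a stretch a \emph{round}.

By choosing the winners in one round, we can exchange the occupants of any $W_i$ and $L_j$ and leave all others in place. These transpositions generate all permutations of the slots. This proves Theorem \ref{network}(ii).

The same picture yields, for every odd size, the partial rank ordering described in \cite{NT12}.

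\begin{thm}\label{wta}
Let $N=2m+1\geq5$ and assume (\ref{region}). Starting on any $O(\C)$, apply distinct constant inputs with $|\zeta_i|\leq\delta_0$. Then the network switches forever. After $m(m+1)$ switches the sequence of configurations is periodic, and the single element runs cyclically through exactly the $m+1$ oscillators with the largest inputs.
\end{thm}

\begin{proof}
In each term let $p$ be the member with the larger input. Then $J>0$, so $\rho\geq0$ throughout. By (\ref{expand}), $\rho$ becomes positive and grows until $p$ wins. Hence the input of the occupant of $W_i$ never decreases, and that of $L_j$ never increases. Once these slots have met, the former exceeds the latter forever. After one round this holds for all $i,j$, and the arrangement no longer changes.
\end{proof}

\subsection{A conditional exchange}

To compute on unknown data, we need words that cause the same number of switches whatever the data are. Divide each ring into three \emph{classes}: the slot with index $0$, the slots with odd index, and the remaining slots, using indices $0,\ldots,m$ and $0,\ldots,m-1$, respectively. Consecutive slots of a ring belong to different classes. Fix a reference arrangement and give each oscillator the class of its slot. An arrangement is \emph{admissible} if every oscillator occupies a slot of its own class.

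The following operation, which we call a \emph{gate}, is a one-way version of the controlled exchange of Fredkin and Toffoli \cite{FT}.

\begin{lem}\label{gate}
Let $X\neq X'$ be slots and $x\neq x'$ oscillators of one class. Let $Z$ be a slot of the other ring and $z$ an oscillator of its class. There is a word that, from every admissible arrangement at step $0$, causes exactly two rounds of switches with the following effect. If $x,x',z$ occupy $X,X',Z$, respectively, then $x$ and $x'$ are exchanged. Otherwise the arrangement is unchanged. The word consists of $2m(m+1)$ blocks of at most $N$ kicks, each causing exactly one switch.
\end{lem}

\begin{proof}
Let $X$ lie in the ring $W$. For the other case, interchange the rings and reverse all signs. Call $x,x',z$ special and the other oscillators ordinary. The block for step $t$ has three parts.
\begin{enumerate}
\item Kick positively each ordinary oscillator of the class of $W_t$.
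\item Kick negatively each ordinary oscillator of the class of $L_t$.
\item If $W_t$ and $L_t$ have the classes of $X$ and $Z$, kick the special oscillators positively, in the order
\[
\begin{array}{ll}
x,x',z&\text{when $X'$ meets $Z$},\\
x',z,x&\text{when $X$ meets $Z$ for the first time},\\
x',x,z&\text{otherwise}.
\end{array}
\]
\end{enumerate}
Suppose that no ordinary oscillator has moved before this block. The special ones then occupy their three initial slots in some order. If $W_t$ holds an ordinary oscillator, it wins in part 1. Failing that, an ordinary occupant of $L_t$ loses in part 2. In both cases nothing moves. If both occupants are special, part 3 is present, and the one listed first wins.

After this switch, the first pair occupies $W_{t+1}$ and $L_{t+1}$. These slots have different classes from $W_t$ and $L_t$, so parts 1 and 2 do not address their occupants. If part 3 is present, they hold no special oscillator. Thus the block causes exactly one switch, and by induction ordinary oscillators never move.

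It remains to follow the special ones. Oscillator $z$ can beat another special oscillator only if that is $x$, and only at the first meeting of $X$ and $Z$. So nothing moves unless $x$ starts in $X$ and $z$ in $Z$. In that case the two change places at this meeting. Before $X$ and $Z$ meet again, $Z$ meets the slot of $x'$ exactly once. If this slot is $X'$, then $x$ wins and moves to $X'$, while $x'$ moves to $Z$. Otherwise $x'$ wins and nothing moves. At the second meeting of $X$ and $Z$, oscillator $z$ loses and returns to $Z$. This puts $x'$ into $X$ in the first case and restores $x$ in the second. No later meeting changes the arrangement.
\end{proof}

A gate preserves admissibility and lasts a whole number of rounds. Gates can therefore be concatenated, and every concatenation satisfies the condition on $2N$ consecutive kicks in Lemma \ref{kicks}.

\subsection{Arbitrary programs}

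An \emph{instruction} on a string of bits overwrites at most three specified bits by a function of these bits. For example, each gate of a Boolean circuit of fan-in two is an instruction.

\begin{thm}\label{universal}
There is an absolute constant $C$ with the following property. For every odd $N\geq5$ there are an integer $n\geq\max(0,N\log_2N-CN)$ and an injective code $w\mapsto\C(w)$ from $\{0,1\}^n$ to the configurations such that, for all parameters in (\ref{region}) and all $0<\delta\leq\delta_0/2$:
\begin{enumerate}
\item[(i)] For every map $F:\{0,1\}^n\to\{0,1\}^n$ there is one word that takes the network from $O(\C(w))$ to the configuration $\C(F(w))$, for every $w$. Concatenating these words composes the maps. If no input follows, the network converges to the orbit of the final configuration.
\item[(ii)] If $F$ is a composition of $S$ instructions, the word can be chosen with at most $SN^C$ kicks.
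\item[(iii)] The configuration reached at the end of the word is unchanged by arbitrary additional inputs bounded by $\nu$, where $\nu>0$ depends on $N$, the parameters and $\delta$, but not on $F$ or the length of the word.
\end{enumerate}
\end{thm}

\begin{proof}
For bounded $N$ we may take $n=0$, so let $N$ be large. By Lemmas \ref{kicks} and \ref{gate} it suffices to build the maps from gates. The final convergence follows from (\ref{return}), as in Theorem \ref{network}.

\emph{Tests and actions.} A \emph{scratch bit} consists of two oscillators and two slots of one class, with the two placements as its values. An \emph{action} exchanges given oscillators $x,x'$ if they occupy given slots $X,X'$ of their class. Assigning a value to a scratch bit is an action.

A gate performs an action on the condition that $z$ occupies $Z$, for $Z$ in the other ring. Taking for $Z$ the slot of index $0$ makes the action unconditional. A condition in the same ring needs three gates: clear a relay bit in the other ring, set it if the condition holds, and use it as the condition of the action.

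For a conjunction of $\ell$ conditions, each stating that an oscillator is or is not in a certain slot, we set a flag bit and clear it for each placement that violates one of them. This takes $O(\ell N)$ gates. Any list of actions can then be made conditional on the flag.

\emph{Finite controllers.} Consider a controller with $Q$ states. In each state it tests whether a given oscillator is in a given slot and branches, or performs an action and moves on, or has halted. Store its state and its next state in two registers of $\lceil\log_2Q\rceil$ scratch bits. For each state and each test result, use one conjunction to perform the required action and write the next state. Then copy the second register to the first. This simulates one step, and a halted controller remains halted. A controller that always halts within $R$ steps is thus simulated by a fixed sequence of gates, of length polynomial in $N,Q,R$, with $O(\log Q)$ scratch bits. We let all scratch bits start at zero and clear them at the end.

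\emph{The code.} Four of the six classes have at least $(N-5)/4$ slots. Reserve $O(\log N)$ slots in each for scratch bits. In each of these classes this leaves room for $K=N/4-O(\log N)$ data oscillators, numbered $1,\ldots,K$, in a row of $K$ data slots. Any remaining oscillators stay fixed. We describe the row by its Lehmer digits \cite{L},
\[
d_r=\#\{s<r:\ s\text{ lies to the left of }r\}\in\{0,\ldots,r-1\}.
\]
Inserting $1,\ldots,K$ successively shows that every choice of digits corresponds to exactly one row. We store $\lfloor\log_2r\rfloor$ bits in $d_r$, which gives
\[
4\sum_{r=1}^K\lfloor\log_2r\rfloor=N\log_2N-O(N)
\]
bits in total. Two of them are set aside and have value zero in the code. The other $n$ hold $w$. Distinct admissible arrangements represent distinct configurations at step $0$, because the classes determine which member of each pair lies in $W$. So the code is injective.

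\emph{Instructions.} A controller reads $d_r$ by scanning the row and counting. To increase $d_r$ by one, it exchanges $r$ with the nearest smaller number to its right. This leaves the relative order of $1,\ldots,r-1$ unchanged. For $s>r$, it also preserves the set of slots occupied by the numbers below $s$. Hence no other digit changes. Using the nearest smaller number to the left decreases $d_r$ by one.

An instruction thus requires reading at most three digits and changing each by fewer than $N$ such steps. Its controller needs a fixed number of counters of range $O(N)$, so $Q$ and $R$ are bounded by a fixed power of $N$. This justifies reserving $O(\log N)$ scratch bits and proves (ii).

\emph{General maps.} Call the two extra bits $\phi$ and $\psi$. For each $w'\in\{0,1\}^n$ in turn, set $\phi=1-\psi$, and clear $\phi$ if any stored bit differs from that of $w'$. Then, if $\phi=1$, write $F(w')$ bit by bit and set $\psi=1$. Exactly one $w'$, the initial content, causes a write. Finally clear $\phi$ and $\psi$. All these steps are instructions, which proves (i). Part (iii) is the second statement of Lemma \ref{kicks}.
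\end{proof}

An order of firing of $N$ oscillators within one cycle, with ties allowed, is specified by giving each oscillator a rank in $\{1,\ldots,N\}$. Any code that can be read from this order therefore holds at most $N\log_2N$ bits. Theorem \ref{universal} attains this bound up to $O(N)$. For the choice $h=16+\ln N$, $\eta=10^{-7}N^{-2}$ and $\delta=\delta_0/2$, the interval (\ref{clock}) is polynomial in $N$, so the overhead in (ii) is also polynomial in physical time.

\begin{cor}
Assume (\ref{region}) and $0<\delta\leq\delta_0/2$. A fixed Turing machine using $S\geq2$ tape cells can be simulated for any number of steps by an odd number $N=O(S/\log S)$ of oscillators driven by a periodically repeated word of length polynomial in $S$. Given two configurations and a word, it is PSPACE-complete to decide whether some number of repetitions of the word leads from the first to the second.
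\end{cor}

\begin{proof}
One step of the machine is computed by a circuit of size $O(S)$. Evaluating it, copying the result back and clearing the intermediate values takes $O(S)$ instructions on $O(S)$ bits. Repeat the word given by Theorem \ref{universal}(ii). It can be constructed in time polynomial in $S$, so machines with a unique, stationary accepting configuration give PSPACE-hardness. For membership in PSPACE, apply the rules of Lemma \ref{kicks} for up to $N!$ repetitions, storing only the configuration and counters.
\end{proof}

\section{Discussion}

The closed network of thirty states found in \cite{NT09} has a counterpart for every odd number of oscillators, with factorially many states. Its transition rule is a comparison of two oscillators followed by a shift. Constant currents use this rule to select the larger half of the inputs. Time-dependent currents use the same rule to run any program that fits into the memory, with no change of the connections or parameters.

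Two properties of pulse coupling are essential to the proof. First, simultaneous resets synchronize each pair exactly before its term begins. This erases earlier disturbances, so the tolerated noise does not depend on the length of the program. Sufficiently small differences between the intrinsic currents are a special case of this noise, so these currents need not be exactly equal. Second, without input the network waits at an attractor. A kick that misses the first pair has no effect on the configuration, and this provides the conditional operation behind Lemma \ref{gate}.

The region (\ref{region}) was chosen to make the estimates elementary. It requires $I-1$ to be exponentially small in the free period, and it does not contain the parameter values simulated in \cite{NT09}. The noise level $\nu$ obtained from the proof is also very small and decreases with $N$. The combinatorial arguments, however, use only rule (\ref{rule}) and the response described in Lemma \ref{kicks}, so they apply to any system in which these can be verified. It remains open whether comparable networks exist for even $N$, or for large $N$ at moderate leak, and how much memory survives at a fixed noise level.

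\appendix

\section{Drives along a wave}\label{drives}

We distinguish three \emph{stages} of a wave. In each, $\theta$ denotes the earlier local time in $P_1$, and the members of $P_1,\ldots,P_{m-1}$ and $c$ have local times within $\sigma$ of $\theta$. The stages differ in the positions of $a$ and $b$.
\begin{itemize}
\item[A.] The wave is a resting wave, with $\theta_a=\theta$ and $\theta_b=\theta+d$. Put $u=0$ and $y=h-g-d>1$.
\item[B.] Oscillator $a$ has depth $0$ and $b$ has depth $m$, with $u=\theta-\theta_a\in[0,0.4]$ and $y=\theta-\theta_b\in[-\sigma,1.01]$.
\item[C.] Oscillator $a$ has depth $m+1$ and $b$ has depth $m$, with $f=\theta_a-\theta\in[0,0.28]$ and $y=\theta-\theta_b\in[-\sigma,\sigma]$. Put $u=g-f$.
\end{itemize}
A change of depth is only a renumbering of spikes in (\ref{local}):
\begin{equation}\label{renumber}
\theta_b^{\rm new}(k)=\theta_b(k+m-1)-(h-g),\qquad
\theta_a^{\rm new}(k)=\theta_a(k+m)+g.
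\end{equation}
By (F), the shifts of the index change these values by less than $10^{-5}$.

For a set $P$ of oscillators and a local time $\vartheta$ in wave $k$, let
\[
E(P)=\sum_{i\in P:\ \theta_i(k)\leq\vartheta}e^{\theta_i(k)-\vartheta}.
\]
Put $\kappa=10^{-3}$.

\begin{table}[ht]
\caption{Drives in wave $k$, up to an error smaller than $\kappa$. The stage and the values of $u,y,d$ are those of wave $k-1$.}
\label{table}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline\hline
receiver & stage & drive\\
\hline
$a$ & A, B & $e^{u-g}(1+e^{-y})$\\
$a$ & C & $E(\{b,c\})$\\
$b$ & A & $e^{-g-d}$\\
$b$ & B, C & $E(P_{m-1})$\\
$P_1$ & A & $E(\{a,b\})$\\
$P_1$ & B & $E(\{a\})$\\
$P_1$ & C & $e^{-u}$\\
$P_j$, $2\leq j<m$ & A, B, C & $E(P_{j-1})$\\
$c$ & A, B, C & $E(P_{m-1})$\\
\hline\hline
\end{tabular}
\end{table}

\begin{lem}\label{drive}
Let wave $k-1$ be in one of the three stages. At all local times within $10^{-5}$ of $\theta_i(k-1)$, the drive of oscillator $i$ before and at its $k$th spike is given by Table \ref{table}. In the rows without $E$, no pulse arrives at these times.
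\end{lem}

\begin{proof}
Modulo $T_0$ we have $\tau\equiv-h$ and $(m+1)h\equiv g$. Relative to $\theta$, the firing times and the arrival times of the corresponding pulses are therefore, modulo $T_0$,
\[
\begin{array}{l|cccc}
 & a & P_j\ (j\geq1) & c & b\\
\hline
\text{firing} & -u & -jh & h-g & h-g-y\\
\text{arrival} & -h-u & -(j+1)h & -g & -g-y
\end{array}
\]
Every spike that matters for wave $k$ lies within $5N$ cycles of its sender's spike in wave $k-1$. By (F), these positions are thus accurate to $10^{-5}+\sigma$.

Comparing the two rows shows that every pulse already received and not included in Table \ref{table} arrived at least $h-2$ earlier. Together these pulses contribute at most $2Ne^{2-h}<10^{-5}$. The input and the difference between the drive and $D$ each contribute less than $10^{-5}$. The entries $E$ use exact times. In the other entries, the uncertainty of the positions contributes less than $2\cdot10^{-4}$, and every arrival is at distance at least $0.2$ from the firing time.
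\end{proof}

By (F), an oscillator can fire only at the times covered by this lemma. Successive waves overlap in real time, but (F) holds in advance along the whole trajectory. We may therefore argue by induction over the waves, and within a wave by increasing depth.

\begin{lem}\label{follow}
Let an oscillator with drive $E(P)$ in Table \ref{table} have local time within $\sigma$ of $\theta$ in wave $k-1$. Let $\theta'=\theta-\eta v$ with $0.5\leq v\leq1.01$, and suppose that the first pulse from $P$ in wave $k$ arrives within $\sigma$ of $\theta'$. Then the oscillator does not fire before this pulse. If $v\leq0.99$, it is triggered by it. If a second pulse from $P$ also arrives within $\sigma$ of $\theta'$, it fires at the latest on that pulse.
\end{lem}

\begin{proof}
Within $\sigma$ of $\theta'$ the demand differs from $v$ by at most $2\sigma/\eta=2\cdot10^{-4}$, and earlier it is larger. The drive is at most $\kappa$ before the first pulse, at least $1-\kappa$ on the first, and at least $2e^{-2\sigma}-\kappa$ on the second.
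\end{proof}

\section{Perturbed dynamics during a switch}\label{stages}

Here we prove Proposition \ref{transition}. We write $v=(\theta(k-1)-\theta(k))/\eta$ for the speed of the chain. It lies between the speeds of the two members of $P_1$.

\subsection*{Stage A: the first pair splits}

By Lemma \ref{drive}, both $a$ and $b$ fire spontaneously. No pulse arrives between their spikes, since the neighboring arrivals are at the positions $-g$ and $h-g$. From $0.5117<e^{-g}<0.5221$ and $y>1$ we get
\[
0.51\leq v_a\leq0.72,\qquad-\kappa\leq v_b\leq0.53.
\]
The earlier of their new local times thus precedes $\theta(k-1)$ by an amount in $[0.51\eta,0.72\eta]$. Applying Lemma \ref{follow} at successive depths shows that all other oscillators are triggered at exactly this local time.

The new wave is again a resting wave unless $d\geq h-g-1$. As $d$ changes by less than $\eta$ per wave, the first such wave is in stage B after the renumbering (\ref{renumber}) of $b$. It has $u=0$ and $0.99<y<1.01$, and $P_1$ is exactly synchronized.

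\subsection*{Stage B: the lagging oscillator joins the single element}

Let wave $k-1$ be in stage B. Oscillator $a$ fires spontaneously with $0.51\leq v_a\leq1.6$. When its pulse arrives, each member of $P_1$ has demand at least $v_a$, because $u\geq0$. Neither can fire earlier, so $u\geq0$ persists. A member that is triggered has speed in $[0.51,1+\kappa]$. A member that fires later does so within $0.41$ of the pulse, with speed in $[e^{-0.41}-\kappa,1+\kappa]$. Hence
\begin{equation}\label{speedB}
0.51\leq v\leq1.001,\qquad u(k)-u(k-1)=\eta(v_a-v)\leq1.1\eta.
\end{equation}

No pulse arrives after the earlier and up to the later spike of $P_1$, so Lemma \ref{split} applies to this pair. The same will be true in stage C. During the first $24/\eta$ waves of its term, (\ref{growth}) gives
\begin{equation}\label{narrow}
|\rho|\leq\tfrac32\delta_0(1+2\eta)^{24/\eta}\leq\tfrac32e^{-12}\eta<\sigma/2.
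\end{equation}
Its spikes are then less than $\sigma$ apart. We shall see that stages B and C end within this number of waves. Lemma \ref{follow} now keeps $P_2,\ldots,P_{m-1}$ and $c$ within $\sigma$ of $\theta(k)$.

If $|y|\leq\sigma$, the same lemma applies to $b$ and preserves this inequality. If $y>\sigma$, there are two possibilities. Either $b$ fires before the first pulse from $P_{m-1}$, with speed at most $\kappa$. Then $y$ decreases by at least $\eta/2$ and remains above $-\sigma$. Or $b$ has not fired by then. In that case it fires at the latest on the second pulse, where its demand is below $1.01$, and so $|y|\leq\sigma$.

As long as $y\geq0.12$ and $u=0$, we have
\[
v_a\leq0.5221(1+e^{-0.12})+\kappa<0.99.
\]
By Lemma \ref{follow}, $P_1$ is then triggered and $u$ stays zero. From the first wave with $y<0.12$, it takes at most $0.24/\eta+1$ waves to reach $|y|\leq\sigma$. By (\ref{speedB}), $u<0.27$ until then. Thus $b$ joins $c$ while the waves are still in stage B, at most $2.02/\eta+1$ waves after this stage began.

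From then on,
\[
v_a\geq e^{-g}(1+e^{-\sigma})-\kappa>1.022,
\]
so $u$ increases by at least $0.02\eta$ per wave. After at most $20/\eta+1$ further waves, $0.4<u\leq0.4+1.1\eta$. Renumbering $a$ by (\ref{renumber}) gives a wave in stage C with $0.24<f<0.28$.

\subsection*{Stage C: the leading oscillator becomes the single element}

Now $0.37\leq u\leq0.67$, so the members of $P_1$ fire spontaneously with speeds in $[0.51,0.70]$. No pulse arrives between their spikes, and (\ref{narrow}) keeps them within $\sigma$ of each other. By Lemma \ref{follow}, the pairs $P_2,\ldots,P_{m-1}$ and $\{b,c\}$ are all triggered exactly at local time $\theta(k)$.

Since $f\geq0$, the demand of $a$ at $\theta(k)$ is at least $v$, and $a$ does not fire before the pulses of $b$ and $c$ arrive. If it is triggered by them, then $f=0$. Otherwise it fires later, with speed at least $2e^{-0.281}-\kappa>1.5$, and $f$ decreases by at least $0.8\eta$. Hence $f=0$ after at most $0.35/\eta+1$ waves.

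Lowering all depths by one turns this wave into a resting wave of $\C_a$. Stages B and C together take at most $22.37/\eta+3<24/\eta$ waves, so (\ref{narrow}) was valid throughout. This proves Proposition \ref{transition}. \qed

\end{document}
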